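# Dissecting Causal Mechanism Shifts Without Invertibility: How Many Branches Hide a Function Shift?

Claude

*Autonomous unpublished manuscript*

## Abstract

The FANS framework (Seo et al., 2026) separates function shifts from noise shifts when a causal mechanism is invertible in its noise. We study how far invertibility can be relaxed, allowing continuous mechanisms with several monotone branches in a scalar noise. Consider $K$ environments, $k$ parent values, and conditional likelihood ratios within $1\pm\delta$ of the base environment, where $\delta<1$. We ask how many branches let every such shift be explained by noise alone. For $k$ large in terms of $K$ and $\delta$, the answer is exactly $K$. For fixed $k\ge2$, sufficiently small $\delta$ and sufficiently many environments, the answer is exactly three, and a single mechanism explains all these shifts. For fixed $\delta$, the answer is linear in $K$ up to $K=e^{Rk}$ for every $R$ below an explicit relative entropy $I(\delta)$, and it saturates at $e^{kI(\delta)+o(k)}$. The constructions use the monotone expanders of Bourgain and Yehudayoff.

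## 1. Introduction

When the conditional law of a variable given its parents differs across environments, either its structural function or its noise distribution may have changed. Seo et al. (2026) call the task of deciding between these *dissection*. Their method, FANS, inverts the base mechanism on new data and reports a function shift when the resulting residual depends on the parents. Its guarantee requires the mechanism to be invertible in the noise, which they list as a limitation.

Invertibility can fail in ordinary ways. Suppose crop yield depends on an observed fertilizer regime and on unobserved soil moisture. Yield first rises and then falls with moisture, so the mechanism has two monotone branches. A wetter season moves probability from one branch to the other. This is a pure noise shift, but it can affect the fertilizer regimes differently and make the residual depend on the parent.

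One could replace invertibility by a bound on the number of branches and compensate by collecting more environments. To measure how far this can go, let $b^*(K,k,\delta)$ be the least number of branches that explains, by noise alone, every shift with $K$ environments, $k$ parent values and likelihood ratios within $1\pm\delta$. If that many branches are allowed, no function shift in the class can be certified at any sample size. If fewer are allowed, some can. The paper makes three contributions.

First, we extend the FANS criterion to a necessary condition for mechanisms with $r$ branches. It shows that $b^*=K$ when the parents take sufficiently many values. With two environments, two branches already explain every shift in the class.

Second, for every finite $k\ge2$ we construct one three-branch mechanism under which every sufficiently small shift is a noise shift, however many environments are observed. Two branches cannot do this. Only the admissible size of the shift depends on $k$.

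Third, for fixed $\delta$ we find the exact exponential rate, in $k$, at which further environments stop helping. The rate is the largest conditional Kullback–Leibler divergence that the class allows.

### 1.1. Related Work

**Dissection and Invertibility.** Chen et al. (2023) and Huang et al. (2024) analyze shifts under additive noise. Seo et al. (2026) remove additivity using causal normalizing flows (Javaloy et al., 2023). Invertibility also underlies changes-in-changes (Athey & Imbens, 2006) and counterfactual identification (Nasr-Esfahany et al., 2023). Tan et al. (2026) let the orientation of a mechanism depend on the parents but keep it bijective. At the other extreme, it is folklore that unrestricted noise can absorb the environment label, and our Theorem 3.2(a) is a form of that observation. We know of no earlier thresholds for dissection between these extremes.

**Monotone Expanders.** Bourgain & Yehudayoff (2013) constructed expanders from finitely many increasing maps. Building on the unraveling method of Kannan (1985), Dujmović et al. (2016) showed that three monotone matchings can form a bipartite expander, and that planarity rules out two. For $k=2$, our Theorem 3.3 is a continuous counterpart of their result. We borrow their planarity obstruction and the idea of placing the expanding maps side by side. The additional difficulty here is to control arbitrarily many marginals with the same three curves.

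**Couplings and Random Codes.** We also use duality for prescribed marginals (Strassen, 1965) and the random coding argument for list decoding (Elias, 1991). Lemma B.1 adapts the half-space method of Dyer et al. (1992) for random polytopes.

## 2. Preliminaries

Fix a real-valued node $Y$ with parent configuration $X$, observed in environments $e=1,\dots,K$. Environment 1 is the base. Unless stated otherwise, $X$ takes values in $[k]=\{1,\dots,k\}$.

Let $F_x$ be the base distribution function of $Y$ given $X=x$. We assume that it is continuous, and strictly increasing on an interval carrying all its mass. We also assume that each new conditional law is absolutely continuous with respect to the base one. On the uniform scale, the FANS residual is $U=F_X(Y)$.

**Definition 2.1** (Shift). A shift is the array $g=(g_{e,x})$ of densities of $U$ given $X=x$ in environment $e$. Thus $g_{1,x}\equiv1$, and $g_{e,x}(U)$ is the conditional likelihood ratio. We write $G_{e,x}$ for the distribution functions. For $\delta\in(0,1)$, the shift has *size at most $\delta$* if $|g_{e,x}-1|\le\delta$ for all $e,x$.

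Every shift can be produced by changing the function alone: keep the noise $\varepsilon$ uniform and set $U=G_{e,X}^{-1}(\varepsilon)$. We ask when it can also be produced by changing the noise alone.

**Definition 2.2** (Branches). An *$r$-branch mechanism* is a family of continuous maps $f_x:[0,1]\to[0,1]$. For each $x$, the domain must split into at most $r$ intervals on each of which $f_x$ is monotone. The mechanism *explains* $g$ if there are noise laws $\nu_1,\dots,\nu_K$ such that
$$\varepsilon\sim\nu_e\quad\Longrightarrow\quad f_x(\varepsilon)\text{ has density }g_{e,x},\qquad\text{for all }e,x.$$

Working on $[0,1]$ loses nothing. Real-valued noise can be reparametrized, and composition with $F_x$ or $F_x^{-1}$ converts between the scales of $Y$ and $U$ without adding branches. If $Y$ is unbounded, its mechanism takes values in the extended real line.

**Definition 2.3** (Branch Number). Let $b(g)$ be the least $r$ for which an $r$-branch mechanism explains $g$. Let $b^*(K,k,\delta)$ be the supremum of $b(g)$ over shifts of size at most $\delta$, and put $b^*(\infty,k,\delta)=\sup_Kb^*(K,k,\delta)$.

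Duplicating environments or parent values shows that $b^*$ is nondecreasing in $K$ and $k$. The branch number determines what data can certify.

**Proposition 2.4** (Testability). *Fix finite $K,k,r$, and suppose there are $n$ independent observations for each pair $(e,x)$. Consider the null hypothesis that an $r$-branch mechanism explains the shift. There is a level-$\alpha$ test whose power tends to one as $n\to\infty$ whenever $b(g)>r$. If $b(g)\le r$, every level-$\alpha$ test rejects with probability at most $\alpha$, even when the data came from a function shift.*

**Definition 2.5** (Universal Mechanism). A mechanism is *$\delta$-universal* if the following holds for all densities $g_1,\dots,g_k$ with $|g_x-1|\le\delta$. There is a noise density, bounded away from zero and infinity, that $f_x$ maps to $g_x$ for every $x$.

A universal mechanism is fixed before the new environments are seen, and it explains any number of them.

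## 3. Method

Section 3.1 bounds the branch number through the dimension of an observable set. Sections 3.2 and 3.3 construct universal mechanisms and give matching lower bounds. Full proofs are in Appendix B.

### 3.1. Dissection with Many Parent Values

Define
$$S(g)=\big\{(G_{1,x}(u),\dots,G_{K,x}(u)) : x\text{ a parent value},\ u\in[0,1]\big\}.$$
The FANS independence criterion says that $G_{e,x}$ does not depend on $x$, so that $S(g)$ is a single curve. Each further branch adds at most one dimension.

**Theorem 3.1** (Dimension Criterion). *Let the parent set and the size of $g$ be arbitrary, and suppose $b(g)\le r$. Then any subset of $S(g)$ with pairwise sup-norm distances at least $\eta$ has at most*
$$2^{r+1}(rK/\eta+1)^r$$
*points. In particular, if $x$ ranges over an open subset of $\mathbb R^d$, the Jacobian of $(x,u)\mapsto(G_{e,x}(u))_{e\le K}$ has rank at most $r$ on any open set where this map is $C^1$.*

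**Theorem 3.2** (Environment Threshold). *Let $K\ge2$ and $\delta\in(0,1)$.*

*(a) For any parent set, every shift of size at most $\delta$ satisfies $b(g)\le K$.*

*(b) For all sufficiently large $k$, depending on $K$ and $\delta$, we have $b^*(K,k,\delta)=K$.*

### 3.2. Non-Identifiability with Three Branches

The mechanism in Theorem 3.2(a) spends one branch on each environment. For fixed $k$ and small shifts, three branches serve all environments at once.

**Theorem 3.3** (Three Branches). *Let $k\ge2$.*

*(a) There are $\delta_k>0$ and a Lipschitz three-branch mechanism that is $\delta_k$-universal. Its noise densities can be taken in $[1/2,3/2]$.*

*(b) There is an absolute constant $C$ such that $b^*(K,k,\delta)\ge3$ for all $\delta\in(0,1)$ and $K\ge e^{C/\delta^2}$.*

*Hence $b^*(\infty,k,\delta)=3$ whenever $0<\delta\le\delta_k$.*

*Proof sketch.* By duality, universality follows if $\sum_xh_x(f_x(\varepsilon))$ can be small only when every $h_x$ is nearly constant. Two of the branches differ in one coordinate at a time, which forces each $h_x$ to be nearly periodic on certain blocks. The third branch uses this periodicity to run through a long list of expanding maps, and then connects neighboring blocks. With only two branches, the associated graph is planar, and a small separator produces a shift that cannot be explained.

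The use of expanders cannot be avoided in such a construction. Suppose $f$ is $\delta$-universal and $|A|\le1/2$. Choosing $g_1=1+\delta$ on $A$ and $g_2\equiv1$ gives $|f_2(f_1^{-1}A)|\ge(1+\delta)|A|$. So the branches themselves define a continuous monotone expander.

### 3.3. Saturation in the Number of Environments

For shifts of a fixed size, the relevant constant is
$$I(\delta)=\frac{1+\delta}{2}\log(1+\delta)+\frac{1-\delta}{2}\log(1-\delta).$$
By convexity, this is the maximum of $\int g\log g$ over densities with $|g-1|\le\delta$.

**Theorem 3.4** (Saturation). *Fix $\delta\in(0,1)$.*

*(a) For each $R\in(0,I(\delta))$ there is $c=c(\delta,R)>0$ such that*
$$cK\le b^*(K,k,\delta)\le K\qquad\text{whenever }2\le K\le e^{Rk}.$$

*(b) As $k\to\infty$, there are Lipschitz $\delta$-universal mechanisms with at most $e^{kI(\delta)+o(k)}$ branches.*

*Consequently,*
$$\lim_{k\to\infty}\frac1k\log b^*(\infty,k,\delta)=I(\delta).$$

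*Proof sketch.* For (a), each environment moves probability above or below the base median according to a random sign vector. A common mechanism must pass near all these vectors, which forces many sign changes. For (b), an expander walk can be steered to any admissible density at a relative entropy cost of at most about $I(\delta)$. A random codebook of about $e^{kI(\delta)}$ branches then steers all $k$ walks at once.

## 4. Examples

Here and below, $\chi=1$ on $[0,1/2]$ and $\chi=-1$ on $(1/2,1]$.

### 4.1. A noise shift reported as a function shift

Let $K=k=2$. For $x=1$, let both branches send uniform noise to the uniform density. For $x=2$, let them send it to $1+\chi/2$ and $1-\chi/2$. Change the probabilities of the two branches from $(1/2,1/2)$ to $(3/4,1/4)$. Then $g_{2,1}=1$ and $g_{2,2}=1+\chi/4$. The residual depends on the parent, although only the noise changed.

### 4.2. A function shift certified without invertibility

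Let $Y=\theta_e^\top X+\varepsilon$, with $X\in\mathbb R^d$ and standard normal noise with distribution function $\Phi$. Then
$$G_{e,x}(u)=\Phi\big(\Phi^{-1}(u)-(\theta_e-\theta_1)^\top x\big).$$
Theorem 3.1 gives $b(g)\ge1+\dim\operatorname{span}\{\theta_e-\theta_1\}$. Two linearly independent coefficient changes therefore exclude every two-branch explanation. This includes mechanisms quadratic in the noise, such as the one in Appendix D.3.1 of Seo et al. (2026).

## 5. Conclusion

For shifts with likelihood ratios within $1\pm\delta$, the invertibility assumption of FANS cannot be weakened even to two branches when there are two environments. With enough parent values, each further environment permits one further branch. With finitely many parent values the gain stops. The threshold is three for sufficiently small shifts, and $e^{kI(\delta)+o(k)}$ for shifts of a fixed size.

**Limitations and future work.** The lower bounds on $b^*$ show that some function shifts can be certified, not that all can. Our universal mechanisms are Lipschitz, and each of their branches covers the whole range of the response. We do not determine the thresholds under stronger smoothness assumptions. Theorem 3.4 forces $\delta_k\to0$, and the best rate remains open. The test in Proposition 2.4 is not claimed to be computationally efficient.

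## A. Notation and Preliminaries

### A.1. Notation

We write $\|h\|$ for the norm of $L^1[0,1]$ and $\operatorname{dev}(h)=\min_c\|h-c\|$. The minimum is attained at a median. Let $\mathcal H$ be the group of increasing bi-Lipschitz bijections of $[0,1]$. Composition with a fixed element of $\mathcal H$ changes $\|h\|$ and $\operatorname{dev}(h)$ by at most a constant factor.

An *arc* is a tuple $\gamma=(\gamma_x)_x$ of elements of $\mathcal H$. Given $r$ arcs, traverse them alternately forward and backward on $r$ equal subintervals of $[0,1]$. This gives a Lipschitz $r$-branch mechanism, their *zigzag*. We identify its noise with a pair $(i,t)\in[r]\times[0,1]$, whose output is $\gamma^i_x(t)$.

For any $r$-branch mechanism, the indicator $\mathbf 1\{f_x(t)\le u\}$ is monotone in $t$ on each closed branch interval. It therefore changes value at most $r$ times.

### A.2. Preliminaries

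We use the following two published theorems.

**Theorem A.1** (Bourgain & Yehudayoff, 2013; see also Boutonnet et al., 2017, Corollary G). *There are $\kappa>0$ and finitely many increasing Möbius maps $\psi:D_\psi\to[0,1]$, defined on closed intervals $D_\psi\subseteq[0,1]$, such that*
$$\Big|\bigcup_\psi\psi(A\cap D_\psi)\Big|\ge(1+\kappa)|A|$$
*for every measurable $A\subseteq[0,1]$ with $|A|\le1/2$.*

**Theorem A.2** (Lipton & Tarjan, 1979). *From a planar graph on $n$ vertices one can delete at most $\sqrt{8n}$ vertices and split the rest into two parts, each of size at most $2n/3$, with no edge between them.*

For $0<\ell\le1/4$, define $a_\ell\in\mathcal H$ by
$$a_\ell(u)=\min\{2u,\ u+\ell,\ (1+u)/2\}.$$
The three expressions apply on $[0,\ell]$, $[\ell,1-2\ell]$ and $[1-2\ell,1]$, respectively.

**Lemma A.3** (Endpoints). *For $h\in L^1$,*
$$\|h\|\le2\int_\ell^{1-\ell}|h|+2\|h\circ a_\ell-h\|.$$

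*Proof.* Put $D=|h\circ a_\ell-h|$. Changes of variables give
$$\int_0^\ell|h|\le\int_0^\ell D+\frac12\int_0^{2\ell}|h|,\qquad 2\int_{1-\ell}^1|h|\le\int_{1-2\ell}^1D+\int_{1-2\ell}^1|h|.$$
Rearranging,
$$\int_0^\ell|h|\le2\int_0^\ell D+\int_\ell^{2\ell}|h|,\qquad \int_{1-\ell}^1|h|\le\int_{1-2\ell}^1D+\int_{1-2\ell}^{1-\ell}|h|.$$
Adding $\int_\ell^{1-\ell}|h|$ to the sum of these proves the claim. $\square$

**Lemma A.4** (Poincaré Inequality). *There are a finite set $\Psi\subset\mathcal H$, closed under inversion, and a constant $C$ such that*
$$\operatorname{dev}(h)\le C\sum_{\psi\in\Psi}\|h\circ\psi-h\|\qquad\text{for all }h\in L^1.$$

*Proof.* The maps of Theorem A.1 are bi-Lipschitz. Hence, for $|A|\le1/2$,
$$\kappa|A|\le\sum_\psi|\psi(A\cap D_\psi)\setminus A|\le C'\sum_\psi\int_{D_\psi}|\mathbf 1_A\circ\psi-\mathbf 1_A|.$$
Apply this to $\{h>s\}$ for $s$ above a median and to $\{h<s\}$ for $s$ below it. Integrating over $s$ gives
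$$\operatorname{dev}(h)\le(C'/\kappa)\sum_\psi\int_{D_\psi}|h\circ\psi-h|.$$
Rescale this inequality and its maps to $[1/4,3/4]$. Extend each rescaled map to an element of $\mathcal H$ by linear interpolation to $(0,0)$ and $(1,1)$. The extended maps control $\int_{1/4}^{3/4}|h-c|$ for some constant $c$. Add $a_{1/4}$ to the family, apply Lemma A.3 to $h-c$, and add all inverses. $\square$

**Lemma A.5** (Duality). *Let $U_1,\dots,U_k$ be uniform random variables on $(\Omega,\nu)$. Let $g_1,\dots,g_k$ be bounded densities and let $\rho<1$. Suppose that, for all bounded measurable $h_x$,*
$$\Big|\sum_x\int h_x(g_x-1)\Big|\le\rho\,\mathbb E\Big|\sum_xh_x(U_x)\Big|.$$
*Then there is $\phi$ with $|\phi|\le\rho$ such that $(1+\phi)\nu$ is a probability measure under which each $U_x$ has density $g_x$.*

*Proof.* The map $\sum_xh_x(U_x)\mapsto\sum_x\int h_x(g_x-1)$ is a well-defined linear functional of norm at most $\rho$ on a subspace of $L^1(\nu)$. Extend it by Hahn–Banach and represent it by $\phi\in L^\infty(\nu)$. Then $\mathbb E[(1+\phi)h(U_x)]=\int hg_x$ for every bounded $h$ and every $x$. $\square$

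We will combine this with the elementary bound
$$\Big|\int h(g-1)\Big|\le\delta\operatorname{dev}(h)\qquad\text{for densities with }|g-1|\le\delta.\tag{1}$$

## B. Proofs

### B.1. Proof of Proposition 2.4

Map the extended real line onto $[0,1]$ by a fixed increasing homeomorphism, and regard $Y$ as $[0,1]$-valued. Let $\mathcal N_r$ be the set of all arrays of laws generated by an $r$-branch mechanism and $K$ noise laws. By composition with $F_x$ or $F_x^{-1}$, the conditional laws of $Y$ lie in $\mathcal N_r$ exactly when $b(g)\le r$. This proves the second claim.

For the first claim, reparametrize the noise by $t$ plus the summed variations of the $f_x$ on $[0,t]$, normalized to end at one. Every $f_x$ becomes $(1+rk)$-Lipschitz. Along a subsequence of any sequence of such models, the maps converge uniformly, the breakpoints converge, and the noise laws converge weakly. The limit is again an $r$-branch model. Thus $\mathcal N_r$ is compact in the metric $\max_{e,x}W_1$, where $W_1$ is the Wasserstein distance.

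Reject when the empirical array is farther than $\sqrt{\log(2Kk/\alpha)/(2n)}$ from $\mathcal N_r$. On $[0,1]$, $W_1$ is at most the Kolmogorov distance, so the Dvoretzky–Kiefer–Wolfowitz inequality gives level $\alpha$. An array outside $\mathcal N_r$ has positive distance from it, so the power tends to one. $\square$

### B.2. Proof of Theorem 3.1

Each $\nu_e$ is atomless, because its images have densities. Hence $\mathbf n(t)=(\nu_e[0,t])_{e\le K}$ is a continuous curve with nondecreasing coordinates. Parametrized by the sum of its coordinates, it is 1-Lipschitz on $[0,K]$.

Outside finitely many points,
$$\mathbf 1\{f_x\le u\}=c+\sum_{j=1}^rs_j\mathbf 1_{[0,t_j]},\qquad c\in\{0,1\},\ s_j\in\{\pm1\},$$
where unused terms have $t_j=0$. Integrating against each $\nu_e$ gives
$$(G_{e,x}(u))_e=c\mathbf 1+\sum_js_j\mathbf n(t_j).$$
So $S(g)$ is covered by $2^{r+1}$ images of $[0,K]^r$ under maps that are $r$-Lipschitz in the sup norm. Cut $[0,K]^r$ into at most $(rK/\eta+1)^r$ cubes of side less than $\eta/r$. Each image of a cube has diameter less than $\eta$, which proves the bound.

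If the Jacobian had rank at least $r+1$ at some point, $S(g)$ would contain a bi-Lipschitz image of an $(r+1)$-dimensional cube. This contradicts the bound as $\eta\to0$. $\square$

### B.3. Proof of Theorem 3.2

**Part (a).** Choose $\tau>0$ with $\tau(1+\delta)<1-\delta$. Put
$$\bar g_x=\frac1K\sum_eg_{e,x},\qquad q_{i,x}=\frac{g_{i,x}-\tau\bar g_x}{1-\tau}.$$
Each $q_{i,x}$ is a density bounded away from zero and infinity, so its quantile function $\gamma^i_x$ lies in $\mathcal H$. Take the zigzag of $\gamma^1,\dots,\gamma^K$. In environment $e$, draw $t$ uniformly and independently choose arc $i$ with probability $(1-\tau)\mathbf 1\{i=e\}+\tau/K$. The average of the $q_{i,x}$ over $i$ is $\bar g_x$, so the output density is $(1-\tau)q_{e,x}+\tau\bar g_x=g_{e,x}$.

**Part (b).** Take $k=n^{K-1}$, and let $(\theta_{2,x},\dots,\theta_{K,x})$ run through $\{\delta/n,2\delta/n,\dots,\delta\}^{K-1}$. Set $g_{e,x}=1+\theta_{e,x}\chi$ for $e\ge2$. Then $G_{e,x}(u)=(1+\theta_{e,x})u$ for $u\le1/2$.

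The map $(u,\theta)\mapsto(u,(1+\theta_2)u,\dots,(1+\theta_K)u)$ is bi-Lipschitz on $[1/4,1/2]\times[0,\delta]^{K-1}$. Taking $n$ equally spaced values of $u$ gives $n^K$ points of $S(g)$ at mutual distance at least $c/n$, with $c>0$ independent of $n$. For large $n$, Theorem 3.1 excludes $r=K-1$. Monotonicity in $k$ finishes the proof. $\square$

### B.4. Proof of Theorem 3.3(a)

Call a list of arcs $\gamma^1,\dots,\gamma^r$ *rigid* if there is a constant $C\ge1$ such that
$$\sum_x\operatorname{dev}(h_x)\le C\sum_{i=1}^r\Big\|\sum_xh_x\circ\gamma^i_x\Big\|\tag{2}$$
for all bounded measurable $h_1,\dots,h_k$.

**Step 1: Rigidity gives universality.** Let $\nu$ be uniform on $[r]\times[0,1]$. Under $\nu$, the distribution function of $\gamma^i_x(t)$ is $T_x=r^{-1}\sum_i(\gamma^i_x)^{-1}\in\mathcal H$. Replace each $\gamma^i_x$ by $T_x\circ\gamma^i_x$. The list remains rigid, with a new constant $C$, and each $U_x=\gamma_x^i(t)$ is now uniform.

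By (1) and (2), densities with $|g_x-1|\le\delta$ satisfy
$$\Big|\sum_x\int h_x(g_x-1)\Big|\le\delta Cr\,\mathbb E\Big|\sum_xh_x(U_x)\Big|.$$
For $\delta=1/(2Cr)$, Lemma A.5 shows that the zigzag is $\delta$-universal, with noise densities in $[1/2,3/2]$. It remains to find a rigid list of length three.

**Step 2: A long rigid list.** Take the diagonal arc, whose coordinates are all the identity. For each $x\in[k]$ and $\psi\in\Psi$, also take the arc with $\psi$ in coordinate $x$ and the identity elsewhere. The sums in (2) along these two arcs differ by $h_x\circ\psi-h_x$, so the list is rigid by Lemma A.4.

Denote this list by $\theta^1,\dots,\theta^N$, and set $\ell=1/(N+2)\le1/4$ and $a=a_\ell$.

**Step 3: Three curves.** We first construct $\gamma^1,\gamma^2,\gamma^3:\mathbb R\to\mathbb R^k$ satisfying $\gamma_x^i(t+2)=\gamma_x^i(t)+2$.

- For $\gamma^1$, cut the time interval $[0,2]$ into $k$ equal slots. During slot $x$, coordinate $x$ moves linearly from $0$ to $1$. It then moves linearly from $1$ to $2$, arriving when slot $x$ of the next period begins. This takes positive time because $k\ge2$.
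- The curve $\gamma^2$ agrees with $\gamma^1$ on $[0,2]$, except that $\gamma^2_x=a\circ\gamma^1_x$ during slot $x$.
- For $\gamma^3$, cut $[0,2]$ into $N+k$ equal slots. In slot $j\le N$, with rescaled time $s\in[0,1]$, put $\gamma^3_x=j\ell+\ell\theta^j_x(s)$. These slots take every coordinate from $\ell$ to $1-\ell$. In slot $N+z$, for $z\in[k]$, coordinate $z$ advances linearly by $1+\ell+\ell/k$, and every other coordinate advances linearly by $\ell/k$. All coordinates finish at $2+\ell$.

Every coordinate of every curve is increasing and bi-Lipschitz. For bounded measurable $h_x:\mathbb R\to\mathbb R$, put
$$E_n=\sum_{i=1}^3\int_{2n}^{2n+2}\Big|\sum_xh_x(\gamma^i_x(t))\Big|\,dt,\qquad n\in\mathbb Z.$$
Below, $\lesssim$ hides constants that depend on the curves but not on $h$ or $n$.

**Step 4: Control on the blocks $[2n,2n+1]$.** By periodicity it suffices to treat $n=0$. In slot $x$, the curves $\gamma^1$ and $\gamma^2$ differ only in coordinate $x$. Subtracting their sums gives
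$$\int_0^1|h_x\circ a-h_x|\lesssim E_0.\tag{3}$$
Put $H_{x,j}(s)=h_x(j\ell+\ell s)$ for $1\le j\le N$ and $s\in[0,1]$. Since $a$ is translation by $\ell$ on $[\ell,N\ell]$, (3) implies
$$\|H_{x,j}-H_{x,1}\|\lesssim E_0.\tag{4}$$
Slot $j$ of $\gamma^3$ gives $\|\sum_xH_{x,j}\circ\theta_x^j\|\lesssim E_0$. By (4), the same bound holds with $H_{x,1}$ in place of $H_{x,j}$.

Rigidity of $\theta^1,\dots,\theta^N$ now supplies constants $c_{x,0}$ with $\|H_{x,1}-c_{x,0}\|\lesssim E_0$. Using (4) again, $\int_\ell^{1-\ell}|h_x-c_{x,0}|\lesssim E_0$. Lemma A.3 and (3) extend this bound to $[0,1]$. Thus, for every $n$, there are constants $c_{x,n}$ with
$$\int_{2n}^{2n+1}|h_x-c_{x,n}|\lesssim E_n.\tag{5}$$

**Step 5: Control between blocks.** Consider slot $N+z$ of $\gamma^3$. Coordinates $x>z$ stay in $[0,1]$ and coordinates $x<z$ stay in $[2,3]$, all moving at a fixed positive speed. Coordinate $z$ covers $[1-\ell/k,\,2+\ell/k]$. By (5), the other terms of the sum may be replaced by their constants, at a cost $\lesssim E_0+E_1$. Hence
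$$\int_{1-\ell/k}^{2+\ell/k}|h_z-d|\lesssim E_0+E_1,\qquad d=-\sum_{x>z}c_{x,0}-\sum_{x<z}c_{x,1}.$$
This interval overlaps each of $[0,1]$ and $[2,3]$ in length $\ell/k$. Comparing with (5) on the overlaps gives $|d-c_{z,0}|+|d-c_{z,1}|\lesssim E_0+E_1$. By periodicity, for all $z$ and $n$,
$$\int_{2n}^{2n+2}|h_z-c_{z,n}|+|c_{z,n+1}-c_{z,n}|\lesssim E_n+E_{n+1}.\tag{6}$$

**Step 6: Summation.** Telescoping and summing geometric series gives
$$\sum_ne^{-2|n|}|c_{x,n}-c_{x,0}|\lesssim\sum_ne^{-2|n|}|c_{x,n+1}-c_{x,n}|.$$
Together with (6), this yields
$$\sum_x\int_{\mathbb R}|h_x(y)-c_{x,0}|e^{-|y|}dy\lesssim\sum_{i=1}^3\int_{\mathbb R}\Big|\sum_xh_x(\gamma_x^i(t))\Big|e^{-|t|}dt.\tag{7}$$
Let $L$ be the distribution function of the density $e^{-|t|}/2$. For almost every $t$, the derivative of $L\circ\gamma_x^i\circ L^{-1}$ at $L(t)$ is $(\gamma^i_x)'(t)\,e^{|t|-|\gamma_x^i(t)|}$. This is bounded away from zero and infinity, because $\gamma_x^i(t)-t$ is bounded. The conjugated curves are therefore three arcs, and (7) says that they are rigid. $\square$

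### B.5. Proof of Theorem 3.3(b)

It suffices to take $k=2$. Let $M$ be the least even integer greater than $(36/\delta)^2$, and partition $[0,1]$ into $M$ equal cells. For each pair $(A,B)$ of sets of $M/2$ cells, include an environment with
$$g_{e,1}=1+\delta(2\mathbf 1_A-1),\qquad g_{e,2}=1-\delta(2\mathbf 1_B-1).$$
With the base, this uses at most $1+4^M\le e^{C/\delta^2}$ environments. Suppose a two-branch mechanism explains them.

Form a bipartite graph on two copies of the cells. Join left cell $i$ to right cell $j$ if some $t$ has $f_1(t)$ in cell $i$ and $f_2(t)$ in cell $j$. Choose one such point $t_{ij}$ for each edge. These points are distinct.

*The graph is planar.* Along four increasing arguments, a two-branch function cannot alternate between two different cells. So the partition of the points $t_{ij}$ by $i$ is noncrossing, and its classes can be drawn as disjoint stars in the upper half-plane. The classes of the partition by $j$ can likewise be drawn in the lower half-plane. Joining the two rays at each $t_{ij}$ gives a planar drawing.

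Apply Theorem A.2, deleting $z\le4\sqrt M$ vertices. One of the two parts has $p\le M/2$ left cells. Call their set $A_0$, and let $q$ be the number of right cells in that part. Then $p+q\ge2M/3-z$.

In every environment, the probability of a set of cells on one side is at most the probability of its neighborhood on the other. In the base environment this gives $q\le p+z$, and hence $p\ge M/3-z$.

The neighborhood of $A_0$ has at most $q+z\le p+2z$ cells. Split it into a set $B_0$ of at most $p$ cells and at most $2z$ others. Choose an environment with $A\supseteq A_0$ and $B\supseteq B_0$. There the neighborhood inequality gives
$$(1+\delta)p\le(1-\delta)p+4z.$$
Thus $\delta M/3\le\delta p+z\le3z\le12\sqrt M$, contradicting the choice of $M$. $\square$

### B.6. Proof of Theorem 3.4(a)

The upper bound is Theorem 3.2(a). For the lower bound, choose $\delta_1\in(0,\delta)$ with $I(\delta_1)>R$, and an integer $m$ with $m(I(\delta_1)-R)\ge2\log2$.

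Draw $\sigma_2,\dots,\sigma_K$ independently and uniformly from $\{\pm1\}^k$. For fixed $s\in\{\pm1\}^k$, Chernoff's bound gives $\Pr(\langle s,\sigma_e\rangle\ge\delta_1k)\le e^{-kI(\delta_1)}$. The probability that some $s$ satisfies this inequality for $m$ different environments is at most
$$2^kK^me^{-mkI(\delta_1)}\le2^{-k}.$$
Fix a draw for which no such $s$ exists, and set $g_{e,x}=1+\delta\sigma_{e,x}\chi$ for $e\ge2$.

Suppose an $r$-branch mechanism explains $g$, and put $s(t)=(\chi(f_x(t)))_{x\in[k]}$. As $t$ increases, the coordinates of $s(t)$ change sign at most $rk$ times in total. Also $\int\langle s(t),\sigma_e\rangle\,d\nu_e(t)=\delta k$, so some $t_e$ satisfies $\langle s(t_e),\sigma_e\rangle\ge\delta k$.

Sort the points $t_e$ and form $\lfloor(K-1)/m\rfloor$ consecutive groups of size $m$. Suppose at most $(\delta-\delta_1)k/2$ sign changes occur across some group. Its first point $t$ then satisfies $\langle s(t),\sigma_e\rangle\ge\delta_1k$ for all $m$ members, which we excluded. Summing over the groups gives
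$$r\ge\frac{\delta-\delta_1}{2}\Big\lfloor\frac{K-1}{m}\Big\rfloor.$$
Together with $r\ge1$, this proves $r\ge cK$. $\square$

### B.7. Proof of Theorem 3.4(b)

**Lemma B.1** (Codebook). *Fix a finite alphabet $\mathcal A$, $q_0>0$ and $\rho\in(0,1)$. There is $\mathcal C\subseteq\mathcal A^k$ with $\log|\mathcal C|\le kI(\rho)+O(\sqrt k)$ and the following property. Whenever probability vectors $q,p_1,\dots,p_k$ on $\mathcal A$ satisfy $q\ge q_0$ and $|p_x-q|\le\rho q$ entrywise, some distribution on $\mathcal C$ has marginals exactly $p_1,\dots,p_k$.*

*Proof.* All constants depend only on $\mathcal A,q_0,\rho$. By the separating hyperplane theorem, it suffices that $\mathcal C$ meet every set
$$H=\{w\in\mathcal A^k:Z(w)\ge0\},\qquad Z(w)=\sum_x\big(h_x(w_x)-\mathbb E_{p_x}h_x\big),$$
where the $p_x$ are admissible and the $h_x:\mathcal A\to\mathbb R$ are arbitrary.

Under $P=\bigotimes_xp_x$, every letter has probability at least $p_0=(1-\rho)q_0$. Each summand $Z_x$ therefore satisfies $\mathbb EZ_x^4\le(\mathbb EZ_x^2)^2/p_0$. By independence, $\mathbb EZ^4\le(3+1/p_0)(\mathbb EZ^2)^2$. If $Z\not\equiv0$, the Hölder and Cauchy–Schwarz inequalities give
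$$\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\le\mathbb E|Z|=2\,\mathbb EZ_+\le2\sqrt{\mathbb EZ^2\,P(H)}.$$
Hence $P(H)\ge c_0:=1/(12+4/p_0)$. This also holds if $Z\equiv0$.

The ratio $p_x/q$ lies in $[1-\rho,1+\rho]$ and has $q$-mean one, so convexity gives $\mathrm{KL}(p_x\|q)\le I(\rho)$. Under $P$, the variable $\log(P/q^{\otimes k})$ thus has mean at most $kI(\rho)$ and variance $O(k)$. By Chebyshev's inequality, it exceeds $kI(\rho)+C\sqrt k$ with probability at most $c_0/2$, for a suitable $C$. Therefore
$$q^{\otimes k}(H)\ge\tfrac12c_0\,e^{-kI(\rho)-C\sqrt k}.$$

To remove the dependence on $q$, let $Q$ choose a vector of letter counts uniformly and then a uniform word with those counts. Then $Q\ge(k+1)^{-|\mathcal A|}q^{\otimes k}$ for every $q$. So $Q(H)\ge\eta$ for all our sets $H$, where $\eta=e^{-kI(\rho)-O(\sqrt k)}$.

The sets $H$ are cut out of $|\mathcal A|^k$ points by half-spaces in $\mathbb R^{k|\mathcal A|}$. By Sauer's lemma there are $e^{O(k^2)}$ of them. By a union bound, a sample of $O(k^2/\eta)$ independent words from $Q$ meets them all with positive probability. $\square$

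Now fix $\rho\in(\delta,1)$, and choose $\lambda\in(0,1)$ with $\rho_1:=\delta/(1-\lambda)<\rho$.

**Step 1: A mixing walk.** Take $\Psi$ from Lemma A.4, with Borel versions of the derivatives that are bounded away from zero. From $u$, select $\psi\in\Psi$ with probability $\min\{1,\psi'(u)\}/(2|\Psi|)$ and move to $\psi(u)$. Otherwise stay at $u$.

The map $\psi$ sends $\min\{1,\psi'(u)\}\,du$ to $\min\{1,(\psi^{-1})'(v)\}\,dv$. So this Metropolis walk is reversible for the uniform law. It stays put with probability at least $1/2$, so its operator is positive semidefinite.

For one stationary step $(U,U')$, Lemma A.4 gives $\operatorname{dev}(h)\le C\,\mathbb E|h(U')-h(U)|$. Following the usual proof of Cheeger's inequality, apply this to $h|h|$, where $h\in L^2$ has median zero. Cauchy–Schwarz gives
$$\|h\|_2^2\le2C\|h\|_2\big(\mathbb E|h(U')-h(U)|^2\big)^{1/2}.$$
Since $\operatorname{Var}h\le\|h\|_2^2$, the walk has a spectral gap.

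Run the walk from a uniform $U$ for a fixed number of steps, large enough that its operator has norm at most $\lambda$ on mean-zero functions. The sequence $W$ of selections lies in a finite alphabet $\mathcal A$. The endpoint is $V=\psi_W(U)$ with $\psi_W\in\mathcal H$, and it is uniform. The conditional law $q(w\mid u)$ of $W$ is bounded below by some $q_0>0$. None of these objects depends on $k$.

**Step 2: Steering the walk.** Let $A,B\subseteq[0,1]$ have measures $\alpha,\beta$. The operator bound and the AM–GM inequality give
$$\begin{aligned}\mathbb E|\mathbf 1_A(U)-\mathbf 1_B(V)|&\ge\alpha(1-\beta)+\beta(1-\alpha)-2\lambda\sqrt{\alpha(1-\alpha)\beta(1-\beta)}\\&\ge(1-\lambda)\big(\alpha(1-\beta)+\beta(1-\alpha)\big)\\&\ge(1-\lambda)\min\{\beta,1-\beta\}.\end{aligned}$$
Take $A=\{-h_1>s\}$ and $B=\{h_2>s\}$, and integrate over $s$. This yields
$$\mathbb E|h_1(U)+h_2(V)|\ge(1-\lambda)\operatorname{dev}(h_2).$$

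Let $g$ be a density with $|g-1|\le\delta$. By (1), Lemma A.5 applies to $(U,V)$ with target densities $(1,g)$ and bound $\rho_1$. It gives a measurable kernel $p_g(w\mid u)=(1+\phi(u,w))\,q(w\mid u)$ with $|p_g-q|\le\rho_1q$. If $U$ is uniform and $W\sim p_g(\cdot\mid U)$, then $\psi_W(U)$ has density $g$.

**Step 3: The mechanism.** Take $\mathcal C$ from Lemma B.1 and form the zigzag of the arcs $(\psi_{w_x})_{x\in[k]}$, for $w\in\mathcal C$.

Let $g_1,\dots,g_k$ be densities with $|g_x-1|\le\delta$. Let $\bar p_x$ be the marginals of the uniform distribution on $\mathcal C$, and choose $\tau\in(0,1)$ with $\tau/(1-\tau)\le(\rho-\rho_1)q_0$. For almost every $u$, the vectors
$$\tilde p_x=\frac{p_{g_x}(\cdot\mid u)-\tau\bar p_x}{1-\tau}$$
sum to one and satisfy $|\tilde p_x-q(\cdot\mid u)|\le\rho\,q(\cdot\mid u)$. By Lemma B.1, they are the marginals of a distribution on $\mathcal C$. This distribution can be chosen measurably in $u$, using barycentric coordinates in a fixed triangulation of the polytope of marginals.

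Mix it with the uniform distribution on $\mathcal C$, giving the latter weight $\tau$. The resulting distribution $\pi_u$ has marginals $p_{g_x}(\cdot\mid u)$ and satisfies $\tau/|\mathcal C|\le\pi_u\le1$. Use $\pi_u(w)$ as the noise density at $(w,u)$. By Step 2, the output for parent value $x$ has density $g_x$.

The mechanism is therefore $\delta$-universal, with at most $e^{kI(\rho)+O(\sqrt k)}$ branches. Since $\rho>\delta$ was arbitrary and $I$ is continuous, part (b) follows. Finally, take $K=\lfloor e^{Rk}\rfloor$ in part (a), let $k\to\infty$, and then let $R\uparrow I(\delta)$. This gives the matching lower bound for the limit. $\square$
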